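# Linear bilevel problems: A local method that can be slower than complete enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Still (2002) computes local minimizers of linear bilevel problems without upper level constraints by projected gradient steps along feasible faces, followed by Simplex steps. His argument for finiteness asserts that no active index set is met twice. We show that this can fail with two follower variables, and we determine how long a run can be. Consider bounded problems in general position with $n$ leader variables, $m$ follower variables and $k$ constraints. For $n\ge6$, $m\ge4$ and $k\ge56n+4m$, the largest number of steps of positive length is $(k/m)^{\Theta(nm)}$. In terms of $k$ alone it is $2^{\Theta(k^2)}$, although there are only $2^k$ index sets. The lower bounds hold on open sets of problems.

**Key words:** linear bilevel programming, projected gradient steps, worst case complexity, genericity

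**Mathematical Subject Classification:** 90C26, 90C60

## 1 Introduction

We consider the linear bilevel problem without upper level constraints,

$$(\mathrm{LBL}_0):\ \min_{z=(x,y)} dz\quad\text{s.t. } y \text{ solves}\quad Q(x):\ \min_y by\quad\text{s.t.}\quad Ax+By\le c,$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $k$ constraints. Inner products are written without transposition.

The feasible set is generically a union of $n$-dimensional faces of a polyhedron. The algorithm of Still [7] follows the projected gradient from one such face to the next for as long as it can, and then finishes on faces of lower dimension. In [7, Remark 3] it is argued that no active index set can occur twice. This would give at most $2^k$ steps.

We ask how often the algorithm can in fact return to a face. The answer has two parts.

Firstly, returns can be so frequent that the number of steps reaches $2^{\Omega(k^2)}$. By comparison, the *global* problem can be solved by fewer than $2^k$ linear programs, one for each face. For $m=2$ the contrast is sharper: $O(k^2)$ linear programs give a global minimizer, while the local method may need $2^{\Omega(k)}$ steps. These runs start at the point which the algorithm itself computes. They involve no choice of a pivot rule and survive small perturbations of all data.

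Secondly, a different argument bounds the number of steps of positive length on bounded problems in general position. It shows that $2^{\Theta(k^2)}$ is the true order.

The closest earlier work known to us is that of de Berg et al. [2] on terrains in $\mathbb R^3$. There a path of steepest descent over $K$ triangles can cross an edge repeatedly and has $\Theta(K^2)$ segments in the worst case. Our upper bound should be regarded as a version of theirs in arbitrary dimension. Our main contribution is the lower bound, in which the number of faces is exponential in the size of the problem and the number of steps is much larger still. Examples of Klee–Minty type [4] cannot give this, since they visit every vertex at most once. For the complexity of local minimization independently of a particular method, see [6] and [8].

The construction borrows four known ideas: running a program by a piecewise constant vector field [1], evaluating a circuit by a lower level problem (cf. [3], [8]), composing sawtooth functions (cf. [9]), and the trigonometric moment curve [10].

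Section 2 recalls the algorithm. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 combines them.

## 2 Preliminary results

Let $n\ge2$, $N=n+m$ and $C=[A\ B]$. For $J\subset\{1,\dots,k\}$ we write $C_J,B_J,c_J$ for the corresponding rows and put

- $M_{\rm sem}=\{z\mid Cz\le c\}$,
- $f(J)=\{z\in M_{\rm sem}\mid C_Jz=c_J\}$,
- $s(J)=$ the orthogonal projection of $-d$ onto $\{z\mid C_Jz=0\}$.

A *basis* is a set $J$ with $|J|=m$ such that $B_J$ is nonsingular and $uB_J=-b$ has a solution $u>0$. A problem is called *regular* if the following assumptions hold.

**A1:** $M_{\rm sem}$ is nonempty and bounded.

**A2:** All square submatrices of $[C\ c]$, $\binom{C}{d}$ and $\binom{B}{b}$ are nonsingular.

Assumption A2 holds outside the zero set of a nonzero polynomial. For a regular problem, $M_{\rm sem}$ is a simple $N$-dimensional polytope and $s(J)\ne0$ for $|J|<N$. The feasible set is the union of the faces $f(J)$ over all bases $J$, and each nonempty one has dimension $n$.

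The algorithm of [7, Section 4] is as follows.

**Phase I.** Find a solution $(\hat x,\hat y)$ of the relaxation $\min\{dz\mid Cz\le c\}$, and stop if it is feasible. Otherwise start at $(\hat x,y_0)$, where $y_0$ solves $Q(\hat x)$. Let $J$ be the active index set at this point.

**Phase II.** A *step* moves along $s(J)$ until a constraint $j^+\notin J$ becomes active. There are three types of steps.

- **(A)** $|J|=m$. A ratio test looks for $j^-\in J$ such that $J'=(J\cup\{j^+\})\setminus\{j^-\}$ is a basis. If it exists and $C_{j^-}s(J')<0$, continue with $J'$. Otherwise continue with $J\cup\{j^+\}$.
- **(B)** $m<|J|<N-1$. Continue with $J\cup\{j^+\}$.
- **(C)** $|J|=N-1$. The new point is a vertex. Continue along a feasible descent edge, or stop if there is none.

In (A) there is at most one candidate $j^-$. Indeed, the nonnegative solutions of $uB_{J\cup\{j^+\}}=-b$ form a segment or a ray, and the multiplier of a basis is an endpoint of this set.

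A *tie* occurs if two constraints become active at once. Ties may cause steps of length zero. We do not count these, and we do not discuss cycling at a fixed point. Let $T(n,m,k)$ be the supremum of the number of steps of positive length, over all regular problems of size $(n,m,k)$ and all choices left open by the algorithm.

The steps of type (A) come first. They are followed by at most $n$ steps of type (B). The steps of type (C) of positive length end in distinct vertices. So only type (A) needs attention.

## 3 An upper bound for the number of steps

In this section the problem is regular. For each basis $J$ with $f(J)\neq\emptyset$ choose $z_J\in f(J)$ and define

$$D_J(z)=-(d+s(J))(z-z_J).$$

This affine function vanishes on $f(J)$, because $d+s(J)$ is orthogonal to that face.

**Lemma 1.** *Suppose that steps of type (A) lead from $z'$ to $z''$, and that those of positive length do not all have the same direction. The first and the last step may be incomplete. Then some basis $J$ satisfies $D_J(z')\le0\le D_J(z'')$, and the two values are not both zero.*

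*Proof.* Among the bases used for a positive length, choose $J$ with $|s(J)|$ minimal. Let $s=s(J')$ for any of these bases $J'$. Since $-ds=|s|^2$, the derivative of $D_J$ along $s$ is

$$|s|^2-s(J)s=\tfrac12\big(|s|^2-|s(J)|^2+|s-s(J)|^2\big).$$

This is nonnegative, and it is positive if $s\ne s(J)$. Thus $D_J$ is nondecreasing and not constant along the path. It vanishes where the path uses $J$. □

**Theorem 1.** *Let $K$ be the number of bases with $f(J)\ne\emptyset$, and let $R\le kK$ be the number of $(n-1)$-dimensional faces of these faces.*

(a) *There are at most $R(2K+1)^{n-1}$ steps of type (A) with positive length. In particular, a run without ties is finite.*

(b) *If $m=1$, a run without ties uses no basis twice.*

*Proof.* (a) Suppose that two such steps end in points $z',z''$ of the same face $f(J\cup\{j^+\})$, where $J$ and $j^+$ belong to the later step. If all steps of positive length between $z'$ and $z''$ had the direction $s(J)$, then $C_{j^+}s(J)>0$ would give $C_{j^+}z'<C_{j^+}z''$. This is impossible. By Lemma 1, the signs of the $K$ functions $D_J$ therefore differ at $z'$ and $z''$.

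On an affine space of dimension $n-1$, the number of sign vectors of $K$ affine functions is at most

$$\sum_{i\le n-1}2^i\binom Ki\le(2K+1)^{n-1},$$

by the standard count of the faces of a hyperplane arrangement. Summing over the $R$ faces proves (a).

(b) For $J=\{j\}$, the function $D_J$ is a multiple of $C_jz-c_j$. If a basis is used twice, the midpoints of the two steps have the same active set. Hence every $D_J$ has the same sign at both midpoints. Consecutive steps have different directions, so this contradicts Lemma 1. □

## 4 Problems with very long runs

**Theorem 2.** *Let $n\ge6$, $m\ge2$ and $r\ge2$ be integers, let $p=\lfloor m/2\rfloor-1$, and let $k\ge28n+2p(r+1)$. There is a problem $P$ of size $(n,m,k)$, with rational data of encoding length polynomial in $k$, such that the following holds for all problems in a neighbourhood of $P$. Assumption A1 is satisfied, and Phase II begins with at least*

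$$(r^p+1)^{n-5}$$

*steps of type (A) without ties.*

Put $q=r^p$ and $L=n-5$. We shall make the algorithm count through all $L$-digit numbers in base $q+1$. Each digit is stored in one leader variable. All digits share one rounding device in the lower level, which is why $n$ and $m$ multiply in the exponent. The main difficulty is that the objective must keep decreasing although the same faces are used again and again.

We call a quantity *moderate* if its absolute value is at most $2^{\pi(k)}$ for a fixed polynomial $\pi$. The construction depends on a parameter $\eta\in(0,1]$, which is chosen last. The symbol $O(\eta)$ denotes a moderate multiple of $\eta$, uniformly in $\eta$ and along the run, and $O(\sqrt\eta)$ is used in the same way.

**The model path.** Write $x=(\xi,t,w)\in\mathbb R^4\times\mathbb R\times\mathbb R^L$ and put $t_-=-\frac12$, $t_+=q-\frac12$. We define procedures $\Pi_0,\dots,\Pi_L$. The procedure $\Pi_i$ is called with $t=t_+$ and $w_1=\dots=w_i=0$. It returns with $t=t_-$ and the same $w$.

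The procedure $\Pi_0$ is a single instruction which lowers $t$ to $t_-$. We give it both names $\mathrm{enter}_0$ and $\mathrm{leave}_0$. For $i\ge1$, the procedure $\Pi_i$ is:

1. $\mathrm{enter}_i$: lower $t$ to $t_-$.
2. $\mathrm{up}_i$: raise $t$ to $t_+$.
3. Call $\Pi_{i-1}$.
4. $\mathrm{seek}_i$: raise $t$ to $\min\{w_i,t_+\}$.
5. If $w_i<q$, execute $\mathrm{add}_i$: raise $w_i$ from $t$ to $t+1$. Then go to 2.
6. Otherwise execute $\mathrm{clear}_i$: lower $w_i$ from $q$ to $0$.
7. $\mathrm{leave}_i$: lower $t$ to $t_-$.

Number the instructions $\sigma=1,\dots,6L+1$. Give instruction $\sigma$ the *site* $\xi_\sigma=\xi(\theta_\sigma)$, where $\theta_\sigma=2\arctan\sigma$ and

$$\xi(\theta)=\tfrac15(3\cos\theta,\,3\sin\theta,\,4\cos2\theta,\,4\sin2\theta).$$

The sites are distinct rational unit vectors. While $\sigma$ is executed we keep $\xi=\xi_\sigma$. Between consecutive instructions we insert a *jump* $\sigma\to\sigma'$, which moves $\xi$ straight from $\xi_\sigma$ to $\xi_{\sigma'}$. There are $7L$ different jumps. Each is given an affine *test* $h(t,w)$:

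| jump | test |
|---|---|
| $\mathrm{enter}_i\to\mathrm{up}_i$ | $t-t_-$ |
| $\mathrm{up}_i\to\mathrm{enter}_{i-1}$ | $t_+-t$ |
| $\mathrm{leave}_{i-1}\to\mathrm{seek}_i$ | $t-t_-$ |
| $\mathrm{seek}_i\to\mathrm{add}_i$ | $w_i-t$ |
| $\mathrm{add}_i\to\mathrm{up}_i$ | $t+1-w_i$ |
| $\mathrm{seek}_i\to\mathrm{clear}_i$ | $t_+-t+q-w_i$ |
| $\mathrm{clear}_i\to\mathrm{leave}_i$ | $t_+-t+w_i$ |

Instructions and jumps are called *labels*. Running $\Pi_L$ gives a polygonal path with corners $\bar x_0,\dots,\bar x_S$, whose $j$-th segment has a label $\gamma_j$. We have

$$\bar x_j-\bar x_{j-1}=\tau_jv_{\gamma_j},\qquad \tfrac12\le\tau_j\le q .$$

Here $v_\gamma$ is a signed coordinate vector for an instruction, and $v_\gamma=(\xi_{\sigma'}-\xi_\sigma,0,0)$ for a jump. Any three consecutive labels are distinct. The number $S$ is moderate, and $S>(q+1)^L$ because $\Pi_0$ is called $(q+1)^L$ times.

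**Lemma 2.** *For every label $\gamma$ there are affine functions $\ell_\gamma(x)$ and $N_\gamma(w,\rho)$, with rational coefficients of polynomial encoding length, such that:*

(a) *$\ell_\gamma(\bar x_j)=0$ if $\gamma$ labels a segment adjacent to the $j$-th corner, and $\ell_\gamma(\bar x_j)\ge\frac12$ otherwise.*

(b) *$N_{\gamma_j}(w,t)=j$ on the $j$-th segment.*

(c) *$N_\gamma$ depends on $\rho$ only if $\gamma$ is some $\mathrm{add}_i$. For $\gamma\in\{\mathrm{add}_i,\mathrm{clear}_i\}$ it does not depend on $w_1,\dots,w_i$.*

*Proof.* (a) The product $(1-\cos(\theta-\theta_\sigma))(1-\cos(\theta-\theta_{\sigma'}))$ is a trigonometric polynomial of degree two. It therefore equals $g_{\sigma\sigma'}(\xi(\theta))$ for an affine function $g_{\sigma\sigma'}$. This function vanishes at $\xi_\sigma$ and $\xi_{\sigma'}$ and is positive at the other sites. Put

$$\ell_\sigma=\Lambda(1-\xi_\sigma\xi),\qquad \ell_{\sigma\to\sigma'}=\Lambda g_{\sigma\sigma'}(\xi)+h_{\sigma\to\sigma'}(t,w).\tag{1}$$

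Choose a moderate integer $\Lambda$ such that all nonzero values of $\Lambda(1-\xi_\sigma\xi)$ and $\Lambda g_{\sigma\sigma'}(\xi)$ at sites are at least $q+1$.

All tests are at least $-q$ on the path. So at a corner with $\xi=\xi_\sigma$, only the jumps into and out of $\sigma$ remain to be checked. The instructions change $(t,w_i)$ as follows, where $l\in\{0,\dots,q-1\}$:

| instruction | start | end |
|---|---|---|
| $\mathrm{enter}_i$, $\mathrm{leave}_i$ | $(t_+,0)$ | $(t_-,0)$ |
| $\mathrm{up}_i$ | $(t_-,0)$ or $(l,l+1)$ | $(t_+,w_i)$ |
| $\mathrm{seek}_i$ | $(t_-,w_i)$ | $(l,l)$ or $(t_+,q)$ |
| $\mathrm{add}_i$ | $(l,l)$ | $(l,l+1)$ |
| $\mathrm{clear}_i$ | $(t_+,q)$ | $(t_+,0)$ |

For $i=0$ only $t$ is relevant. Substituting these values shows that the test of the jump actually taken is zero, while the tests of the other jumps into or out of $\sigma$ are at least $\frac12$.

(b), (c) A full pass through lines 2–5 of $\Pi_i$ has a fixed number $\lambda_i$ of segments. Hence the number of segments preceding a call of $\Pi_i$ is a constant plus $\sum_{i'>i}\lambda_{i'}w_{i'}$.

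Within this call, the labels before the first $\mathrm{up}_i$ and after the last $\mathrm{seek}_i$ occur at fixed positions. This includes $\mathrm{clear}_i$. The position of $\mathrm{add}_i$ is a constant plus $\lambda_it$, and here we write $\rho$ for $t$. The position of each other label of level $i$ is a constant plus $\lambda_iw_i$. □

Thus the position along the path is an affine function of variables which are at rest. We shall use its negative as the objective. During $\mathrm{add}_i$ this would create a gradient in the direction of $t$. To avoid that, we replace $t$ by a rounded value $\rho$.

**Rounding.** A *gate* is a follower variable $y_i$ together with a list of affine functions of $x,y_1,\dots,y_{i-1}$, called its *forms*. The *value* of the gate at $x$ is the maximum of its forms, evaluated recursively. The gate has a *kink* at $x$ if several forms attain the maximum.

Put $t_p=t$ and $\delta_\nu=3^{-\nu-2}$. For $\nu=p-1,\dots,0$ define two gates $U_\nu,V_\nu$ with $r$ forms each, and an affine expression $t_\nu$, by

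$$\psi_\nu(\tau)=\max_{0\le l<r}\Big(l\tau-r^\nu\tfrac{l(l+1)}2\Big)=\sum_{l=1}^{r-1}\max\{0,\tau-lr^\nu\},$$

$$U_\nu=\psi_\nu(t_{\nu+1}+2\delta_\nu),\qquad V_\nu=\psi_\nu(t_{\nu+1}+\delta_\nu),\qquad t_\nu=t_{\nu+1}-r^\nu\frac{U_\nu-V_\nu}{\delta_\nu}.$$

Let $\rho=t-t_0$. This is a linear function of the gate variables. For $p=0$ there are no such gates and $\rho=0$.

**Lemma 3.** (a) *No kink of these gates lies at distance less than $3^{-p-1}$ from $\frac12\mathbb Z$. At distance less than $3^{-p-1}$ from $l\in\{0,\dots,q-1\}$ we have $\rho=l$.*

(b) *There are finitely many values of $t$ with a kink. At each of them exactly one gate has a kink, exactly two of its forms are maximal, and their difference has a nonzero derivative in $t$.*

*Proof.* As a function of $t_{\nu+1}$, the quotient $(U_\nu-V_\nu)/\delta_\nu$ is a staircase. It rises by one on each interval $[lr^\nu-2\delta_\nu,\,lr^\nu-\delta_\nu]$, $l=1,\dots,r-1$. Elsewhere it is locally constant and an integer. The kinks of $U_\nu$ and $V_\nu$ are the left and the right endpoints of these intervals, respectively.

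Outside the interiors of these intervals we have $t_\nu\equiv t_{\nu+1}\pmod 1$. The intervals $[-2\delta_\nu,-\delta_\nu]$ are pairwise disjoint and lie in $[-\frac29,-3^{-p-1}]$. This gives the first claim of (a). Near an integer $l\in\{0,\dots,q-1\}$, the staircases return the digits of $l$ in base $r$, which gives the second claim.

For (b), consider the first gate with a kink, say at level $\nu$. Then $t_\nu$ is congruent to $-\delta_\nu$ or $-2\delta_\nu$ modulo 1, so no later gate has a kink. Moreover, $t_{\nu+1}$ is locally affine in $t$. Its slope is a product of factors $1$ and $1-r^\mu/\delta_\mu$, all of which are nonzero. Finiteness follows because all these functions have finitely many affine pieces. □

**The problem $P$.** The box $\mathcal B=\{x\mid\|x-\bar x_0\|_\infty\le q+3\}$ contains all points within distance 1 of the model path. Choose an integer $1/\varepsilon>0$, moderate, such that $|\varepsilon v_\gamma x|\le\frac14$ on $\mathcal B$ for all $\gamma$. Define

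$$\varphi_\gamma=-N_\gamma(w,\rho)-\varepsilon v_\gamma x .$$

With $\rho=\rho(t)$, these functions have moderate Lipschitz constants. Lemmas 2(b) and 3(a) give

$$\varphi_{\gamma_j}(\bar x_j)-\varphi_{\gamma_{j+1}}(\bar x_j)\ge\tfrac12 .\tag{2}$$

If $m$ is odd, add a gate with the single form $0$. The last two gates are

$$Y=\max_\gamma(-\ell_\gamma),\qquad Z=\max_\gamma(-\ell_\gamma+\eta\varphi_\gamma).$$

There are now $m$ gates. The leader minimizes $Z-Y$. The follower minimizes $\sum_i b_iy_i$ with $b_i=(1+4G)^{m-i}$, where $G\ge1$ bounds the absolute values of the coefficients of $y$ in all forms.

The constraints say that each gate variable is at least each of its forms. In addition we impose

$$y_i\le\Omega\ \text{ for all gates except }Y,\qquad Y+\Gamma\|x-\bar x_0\|_\infty\le\Omega+\Gamma(q+3).\tag{3}$$

Here $\Omega$ is a moderate integer exceeding the absolute values of all gates on $\mathcal B$, and $\Gamma>0$ is chosen below. The last condition consists of $2n$ linear constraints. The total number of constraints is at most

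$$2(13L+1)+2pr+1+(m-1)+2n\le28n+2p(r+1).$$

We add constraints $0\le1$ to reach exactly $k$.

**Lemma 4.** *For a suitable moderate integer $\Gamma$ the following holds.*

(a) *Every choice of one form per gate is a basis. For $x\in\mathcal B$, the gate values are the unique solution of $Q(x)$, and the constraints (3) are inactive there.*

(b) *$M_{\rm sem}$ is bounded and satisfies the Slater condition. Every solution of the relaxation has $x=\bar x_0$ and $Y=\Omega+\Gamma(q+3)$.*

*Proof.* (a) For such a choice, $B_J$ is triangular with diagonal entries $-1$. The multipliers satisfy $|u_i-b_i|\le G\sum_{i'>i}|u_{i'}|$. Backward induction gives $|u_i-b_i|\le\frac38b_i$, so $u>0$. Choosing maximal forms at $x$ proves the second claim.

(b) Take $\Gamma$ larger than the Lipschitz constant of some $\ell_\gamma$ in the maximum norm. Then $Y\ge-\ell_\gamma(x)$ and (3) bound $x$. The variables $y_i$ are bounded above by (3) and, successively, below by their forms. At the follower's solution for $\bar x_0$ only constraints of gates are active, and raising the $y_i$ slightly, one after the other, gives a Slater point.

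The variable $Y$ occurs in no form. Let $\omega(x)$ be the minimum of $Z$ subject to all constraints not containing $Y$. This function is convex, independent of $\Gamma$, and moderate on $\mathcal B$. It therefore has a moderate subgradient $g$ at $\bar x_0$. On $M_{\rm sem}$ we have

$$Z-Y\ge\omega(x)+\Gamma\|x-\bar x_0\|_\infty-\Omega-\Gamma(q+3),$$

and equality is attained for $x=\bar x_0$. Taking also $\Gamma>\|g\|_1$ proves the claim. □

Finally we rescale. The actual variables of $P$ are $\xi$, $t$, $\eta^{-i}w_i$ and $\eta^{L+1}y$. We keep the old coordinates in the analysis. The only change is that projections are taken with respect to the squared norm

$$|\xi|^2+t^2+\sum_i\eta^{-2i}w_i^2+\eta^{2L+2}|y|^2.\tag{4}$$

A basis consisting of one form per gate is in *state* $(\beta,\alpha)$ if it uses the form $\beta$ of $Y$ and the form $\alpha$ of $Z$. Let $H_0$ be the coordinate projection of $\mathbb R^n$ onto the variables $(\xi,t)$.

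**Lemma 5.** *Up to a positive factor, the $x$-component of $s(J)$ equals*

(a) *$v_\alpha+O(\eta)$ in state $(\alpha,\alpha)$, provided that $\rho$ is constant on $\{C_Jz=c_J\}$ if $\alpha$ is some $\mathrm{add}_i$;*

(b) *$-H_0\nabla(\ell_\beta-\ell_\alpha)+O(\eta)$ in state $(\beta,\alpha)$ with $\beta\ne\alpha$.*

*Proof.* On $\{C_Jz=c_J\}$ the vector $y$ is an affine function of $x$, with a moderate Jacobian $E$. The objective is $F=\ell_\beta-\ell_\alpha+\eta\varphi_\alpha$. Put $H=\operatorname{diag}(1,1,1,1,1,\eta^2,\dots,\eta^{2L})$. By (4), the $x$-component of $s(J)$ is $-H_J\nabla F$, where

$$H_J=(H^{-1}+\eta^{2L+2}E^TE)^{-1}.$$

Since $\|H_J\|\le\|H\|\le1$, we have

$$H-H_J=\eta^{2L+2}H_JE^TEH=O(\eta^{2L+2}).$$

This proves (b). In (a) we have $F=\eta\varphi_\alpha$. If $\alpha$ moves $\xi$ or $t$, then $-H_J\nabla\varphi_\alpha=\varepsilon v_\alpha+O(\eta^2)$. If $\alpha$ moves $w_i$, then Lemma 2(c) gives $-H_J\nabla\varphi_\alpha=\eta^{2i}(\varepsilon v_\alpha+O(\eta^2))$. □

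**Lemma 6.** *Let $\eta=2^{-\pi(k)}$ for a sufficiently large polynomial $\pi$. Then Phase II passes, by steps of type (A) without ties, through the states*

$$(\gamma_1,\gamma_1),\ (\gamma_2,\gamma_1),\ (\gamma_2,\gamma_2),\ (\gamma_3,\gamma_2),\ \dots,\ (\gamma_S,\gamma_S).$$

*Proof.* By Lemma 4, Phase II starts at $x_0=\bar x_0$. By Lemmas 2(a) and 3(a), no gate has a kink there, and the state is $(\gamma_1,\gamma_1)$.

As long as $x\in\mathcal B$, a step ends when a gate reaches a kink. If only one new form becomes maximal, Lemma 4(a) shows that the ratio test exchanges the old form of this gate for the new one. The condition $C_{j^-}s(J')<0$ then says that the new form exceeds the old one along $s(J')$.

Let $1\le j<S$, $\alpha=\gamma_j$ and $\beta=\gamma_{j+1}$. Assume inductively that the states up to $(\alpha,\alpha)$ have been entered as claimed. Assume also that for all $i<j$ the state $(\gamma_{i+1},\gamma_{i+1})$ was entered at a point $x_i$ with $|x_i-\bar x_i|\le\sqrt\eta$. Put

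$$\Delta_\gamma=\ell_\gamma-\ell_\alpha,\qquad \Delta'_\gamma=\Delta_\gamma+\eta(\varphi_\alpha-\varphi_\gamma).$$

In state $(\alpha,\alpha)$ these are the slacks of the forms $\gamma$ of $Y$ and $Z$.

*(i) The state $(\alpha,\alpha)$.* By Lemma 5(a), the path can be parametrized with velocity $v_\alpha+O(\eta)$. Up to time $\tau_j+O(\sqrt\eta)$ it therefore stays within $O(\sqrt\eta)$ of the $j$-th model segment.

If $\alpha$ does not move $t$, Lemma 3(a) shows that no rounding gate reaches a kink, and that the proviso of Lemma 5(a) holds. If $\alpha$ moves $t$, the rounding gates have their kinks one at a time and away from the corners. The velocity of $t$ has the same sign before and after each kink. By Lemma 3(b), each of these exchanges is accepted.

We now apply Lemma 2(a) to the slacks.

- For $\gamma\notin\{\gamma_{j-1},\alpha,\beta\}$, both slacks stay above $\frac14$.
- For $\gamma=\gamma_{j-1}$, if $j>1$, both are initially nonnegative and increase at rate at least $\frac1{2q}-O(\eta)$.
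- For $\gamma=\beta$, both decrease at rate at least $\frac1{2q}-O(\eta)$.

So $\Delta_\beta$ vanishes at a time $\tau_j+O(\sqrt\eta)$. By (2), $\Delta'_\beta$ is still positive at that time, and it is $O(\eta)$. Hence only $Y$ has a kink there.

*(ii) The state $(\beta,\alpha)$.* One of $\alpha,\beta$ is a jump. Along its model segment, $\xi$ moves by at most 2 while $\Delta_\beta$ changes by at least $\frac12$. Thus $|H_0\nabla\Delta_\beta|\ge\frac14$.

By Lemma 5(b), both $\Delta_\beta$ and $\Delta'_\beta$ decrease at rate at least $\frac1{16}-O(\eta)$ in this state. So the exchange in $Y$ is accepted. After a move of positive length $O(\eta)$, we reach a point $x_j$ with $\Delta'_\beta=0$, where only $Z$ has a kink.

In state $(\beta,\beta)$ the velocity is $v_\beta+O(\eta)$. Along $v_\beta$, the function $\ell_\beta$ is constant and $\ell_\alpha$ increases at rate at least $\frac1{2q}$. Thus $\Delta'_\beta$ continues to decrease, and the exchange in $Z$ is accepted as well.

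*(iii) The accumulated error.* It remains to bound $e_j=x_j-\bar x_j$. Since there are exponentially many segments, we must show that errors are not amplified. Parts (i) and (ii) give, for some real $\kappa_j$,

$$e_j=e_{j-1}+\kappa_jv_\alpha+O(\eta),\qquad \ell_\beta(x_j)=\ell_\alpha(x_j)+O(\eta).\tag{5}$$

The same relations hold at all earlier corners, with the same constants.

As $\ell_\alpha$ is constant along $v_\alpha$, (5) yields $\ell_{\gamma_{j+1}}(x_j)=\ell_{\gamma_j}(x_{j-1})+O(\eta)$. We sum this over the corners, using $\ell_{\gamma_1}(x_0)=0$ and the fact that $S$ is moderate. The result is

$$\ell_{\gamma_i}(x_i)=O(\eta),\qquad\ell_{\gamma_{i+1}}(x_i)=O(\eta)\qquad(1\le i\le j).\tag{6}$$

Let $e_j^\xi$ be the $\xi$-part of $e_j$. An instruction changes it only by $O(\eta)$. For a jump $\sigma\to\sigma'$, relations (1) and (6) give $\xi_\sigma e^\xi_{j-1}=O(\eta)$ and $\xi_{\sigma'}e_j^\xi=O(\eta)$. With $v=\xi_{\sigma'}-\xi_\sigma$ we have $\xi_{\sigma'}v=|v|^2/2$, since the sites are unit vectors. Solving (5) for $\kappa_j$ gives

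$$e_j^\xi=e_{j-1}^\xi-2\,\frac{v\,e_{j-1}^\xi}{|v|^2}\,v+O(\eta).$$

Up to $O(\eta)$ this is a reflection. So $|e_j^\xi|\le|e_{j-1}^\xi|+O(\eta)$ in both cases, and a second summation gives $e_j^\xi=O(\eta)$.

Let $e_j'$ be the $(t,w)$-part of $e_j$. A jump changes it only by $O(\eta)$. If $\alpha$ is an instruction, then $\beta$ is a jump. Relations (1) and (6), together with $e_j^\xi=O(\eta)$, give $\nabla h_\beta\,e_j'=O(\eta)$. The test $h_\beta$ contains the variable moved by $\alpha$ and at most one other variable, with coefficients $\pm1$. Hence

$$\|e_j'\|_\infty\le\|e_{j-1}'\|_\infty+O(\eta).$$

A third summation gives $e_j'=O(\eta)$.

Each of the three summations multiplies the constants by at most $S$. Thus $|e_j|=O(\eta)$ with a constant independent of $j$. For our choice of $\eta$ this is at most $\sqrt\eta$, which completes the induction. □

*Proof of Theorem 2.* The data of $P$ have polynomial encoding length. Lemma 6 gives at least $S-1\ge(q+1)^L$ steps of type (A) without ties.

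By Lemma 4(b), $M_{\rm sem}$ is bounded and satisfies the Slater condition. Hence all nearby problems satisfy A1, and every solution of their relaxation is close to a solution of the relaxation of $P$. In particular, $\hat x$ is close to $\bar x_0$. The follower's solution at $\bar x_0$ has exactly $m$ active constraints, with positive multipliers. For nearby problems, $Q(\hat x)$ therefore has a unique solution with the same basis. This solution differs from $\hat y$ in the coordinate $Y$, so Phase I does not stop.

For a fixed sequence of bases, the points, directions and multipliers depend continuously on the data and on $\hat x$. The steps of Lemma 6 are determined by finitely many strict inequalities between these quantities. They therefore persist in a neighbourhood of $P$. □

## 5 The worst case complexity

The neighbourhood in Theorem 2 contains regular problems, so the two bounds can be compared.

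**Theorem 3.** (a) *For $n\ge6$, $m\ge4$ and $k\ge56n+4m$ we have, with absolute constants,*

$$\log T(n,m,k)=\Theta\big(nm\log(k/m)\big).$$

(b) *As $k\to\infty$ we have $\max_{n,m}T(n,m,k)=2^{\Theta(k^2)}$.*

(c) *For fixed $n\ge6$ and $m\ge4$, and $k\to\infty$,*

$$T(n,m,k)=\Omega\big(k^{(n-5)(\lfloor m/2\rfloor-1)}\big)\quad\text{and}\quad T(n,m,k)=O\big(k^{n\lfloor(n+m)/2\rfloor}\big).$$

*Both exponents are $(\frac12+o(1))nm$ when $n\to\infty$ and $m/n\to\infty$.*

(d) *For $n\ge6$ we have $T(n,2,28n)\ge2^{n-5}$.*

*Proof.* By Theorem 1, a run has at most $R(2K+1)^{n-1}+n+V$ steps of positive length, where $V$ is the number of vertices of $M_{\rm sem}$.

For the upper bound in (a), use $K\le(ek/m)^m$, $R\le kK$ and $V\le(ek/m)^{n+m}$. For (b), use $K,R,V\le2^k$ and $n<k$. For (c), use the upper bound theorem [5], by which a polytope of fixed dimension $N$ with at most $k$ facets has $O(k^{\lfloor N/2\rfloor})$ faces.

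The lower bounds follow from Theorem 2. For (a), take $r=\lfloor k/(2m)\rfloor\ge2$. Then $28n+2p(r+1)\le28n+k/2+m\le k$, and $\log r\ge\frac13\log(k/m)$. For (b), apply (a) with $n=\lfloor k/112\rfloor$ and $m=\lfloor k/8\rfloor$. For (c), take $r=\lfloor(k-28n)/(2p)\rfloor-1$. Part (d) is the case $p=0$. □

*Remark 1.* Already for $n=6$ and $m=2$, the jump $\mathrm{up}_1\to\mathrm{enter}_0$ is made twice. The algorithm then reaches two different points with the same active index set. So the assertion in [7, Remark 3] fails on an open set of problems. By Theorem 1 it is correct for runs without ties when $m=1$, and its conclusion, the finiteness of such runs, holds for all regular problems.

*Remark 2.* The problem $P$ is badly scaled, and we give no lower estimate for the size of its neighbourhood. Our results therefore do not conflict with the short runs reported for random problems in [7, Section 5].

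*Remark 3.* The returns can be avoided at the price of more expensive steps. Minimize $dz$ over the whole current face $f(J)$ by linear programming. At the resulting vertex, look for a feasible descent edge as in (C), and pass to a basis whose face contains that edge. The minimal values of the successive faces decrease strictly, so on a regular problem at most $K\le\binom km$ faces are processed.
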